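\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wt}[1]{W^{(#1)}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bp}{\bar p}
\newcommand{\ba}{\bar\alpha}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Benign Overfitting without Near-Orthogonality:\\
Sharp Guarantees for Neural Network Classifiers\\ Trained by Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
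Two-layer networks with leaky activations, trained by gradient descent on the logistic loss, are known to overfit benignly on $n$ noisy samples from two clusters centered at $\pm\mu\in\R^p$, provided that $p\gtrsim n^2\log n$, that $p\gtrsim n\|\mu\|^2$, and that the noise rate $\eta$ is a small constant. We show that the first condition can be replaced by $p\gtrsim n$. For a class of activations that includes the leaky ReLU and its smoothed versions, we can at the same time allow any fraction $\eta<1/2$ of the labels to be flipped by an adversary who sees the whole sample. For Gaussian clusters and a balanced output layer we determine the error exponent with its leading constant: it is $(1-2\eta)^2n\|\mu\|^4/(2p)$. For small noise rates and smooth activations we also remove the second condition. With $k$ flipped labels and from any initialization, the exponent is eventually of order $\min\{n\|\mu\|^4/p,\|\mu\|^2,p/k\}$, with matching upper and lower bounds, in a range of parameters that includes cases with $n\gg p$.
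\end{abstract}

\section{Introduction}
A neural network can be trained until it fits every label of a noisy sample and still predict well \cite{ZBH}. This behavior, called benign overfitting, is now understood in some detail for linear regression and linear classification \cite{BLLT,CL,HVZ}. For networks trained on noisy labels outside the kernel regime, the basic result is due to Frei, Chatterji and Bartlett \cite{FCB}. They study two-layer networks with smooth leaky activations, trained by gradient descent on the logistic loss using $n$ samples from two clusters centered at $\pm\mu\in\R^p$. They prove that the network interpolates and has test error at most $\eta+2\exp(-cn\|\mu\|^4/p)$, where $\eta$ is the noise rate. Their main assumptions are
\[
p\ge Cn^2\log n,\qquad p\ge Cn\|\mu\|^2,\qquad \eta\le 1/C .
\]
The first two make the samples \emph{nearly orthogonal}: each diagonal entry of the Gram matrix dominates the sum of the absolute values of the other entries in its row. The third compensates for the constant factors lost when the influence of a noisy example is compared with that of a clean one.

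In this work we keep the data, the network, the loss and the algorithm, and show that none of the three assumptions is necessary.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces $n^2\log n$ by $n$. If the derivative of the activation has bounded variation, it also allows every noise rate below $1/2$, however small the leak. It holds at every width and for all iterates after a short initial period, and it needs no smoothness.
\item Theorem~\ref{thm:exact} gives the asymptotically exact test error in this regime, for Gaussian clusters and an approximately balanced output layer.
\item Theorem~\ref{thm:all} removes the condition $p\ge Cn\|\mu\|^2$ for small noise rates and late iterates, and determines the error exponent up to constants. It applies to some problems with many more samples than dimensions.
\end{itemize}

The proof in \cite{FCB} rests on the fact that the losses of any two examples remain comparable, and this is where near-orthogonality is used. We do not try to control every example. We regard each example as a small dynamical system perturbed by the others, and show that its deviation from an ideal trajectory is bounded by the largest perturbation it has met so far. A maximal inequality for the Gram matrix along monotone paths then shows that these largest perturbations are small in mean square. The ideal trajectory depends only on the observed label, so it is the same for clean and noisy examples. This is why the noise rate can approach $1/2$.

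\subsection{Related Work}
Chatterji and Long \cite{CL} proved benign overfitting for the maximum margin linear classifier in the mixture model used here. Hashimoto, Volgushev and Zwiernik \cite{HVZ} extended the linear theory to strong signals and to random label flips at any rate below $1/2$. The factor $(1-2\eta)^2$ and the three terms of our exponent already appear in their bounds for the linear classifier. Minimax rates for the mixture are studied in \cite{GV,Nda}.

Several works extend \cite{FCB} while keeping near-orthogonality. Xu and Gu \cite{XG} improve the convergence rate and treat non-smooth activations, including the ReLU, which we do not cover. Frei, Vardi, Bartlett and Srebro \cite{FVBS} show that the limit of gradient flow for leaky ReLU networks classifies like a weighted average of the examples. The noise rate they tolerate shrinks with the leak $\gamma$; in their sub-Gaussian model it is $0.49\gamma^2$. Convolutional ReLU networks with label noise are analyzed in \cite{KCCG,MZC}, for a different data model and again in dimension at least quadratic in $n$.

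Two works on leaky ReLU networks go beyond near-orthogonality and are the closest to ours. Karhadkar, George, Murray, Mont\'ufar and Needell \cite{KGMMN} need only $p\gtrsim n$. They use the hinge loss, Gaussian noise orthogonal to $\mu$, and $k\lesssim\gamma^2n$ flipped labels, and obtain error $\exp(-\Theta(p/k))$ when, in our notation, $\|\mu\|^2\gtrsim p/k$. That signal condition excludes the regime of \cite{FCB} and of Theorem~\ref{thm:main}. Hashimoto \cite{Has} analyzes the limit of gradient descent on the exponential loss and obtains the exponent $\min\{n\|\mu\|^4/p,\|\mu\|^2\}$. There is no label noise in that work, and for isotropic clusters its assumptions imply $p\gtrsim n^2$.

We borrow several ideas. Tracking the coefficients of the neurons on the training examples goes back at least to \cite{CCBG}, and a comparison with auxiliary scalar recursions is used in \cite{MZC}. Our maximal inequality combines the dyadic argument of the Rademacher--Menshov theorem with the block decomposition of compressed sensing \cite{CRT}. The upper bound for strong signals in Theorem~\ref{thm:all} follows the approximate margin maximization strategy of \cite{KGMMN}, with a perceptron-type gradient bound as in \cite{BGMS,FCB}.

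\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. For $S\subseteq[n]=\{1,\dots,n\}$, $v_S$ and $A_{SS}$ are the restrictions of a vector and a matrix to $S$. The standard normal distribution function is $\Phi$. Our results hold for a sufficiently large constant $C$. The constants $c,C_0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters $\gamma,\kappa,V$ below, and never on $C$.

\subsection{Setting}
A clean example is $x=\tilde y\mu+z$, where $\mu\ne0$, the label $\tilde y$ is uniform on $\{\pm1\}$, and $z\in\R^p$ is independent of $\tilde y$. The coordinates of $z$ are independent and centered, with sub-Gaussian norm at most $2$, that is, $\E\exp(z_l^2/4)\le2$. We assume that $\bp:=\E\|z\|^2\ge\kappa p$ for some $\kappa\in(0,1]$. Note that $\bp\le4p$. We speak of \emph{Gaussian clusters} when $z\sim\mathsf N(0,I_p)$.

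Let $(x_i,\tilde y_i)_{i\in[n]}$ be independent clean examples. The observed labels $y_i\in\{\pm1\}$ are arbitrary, and may depend on the whole sample and on the initialization. Put
\[
\calN=\{i:y_i\neq\tilde y_i\},\qquad k=|\calN|,\qquad \beta=1-2k/n .
\]
We always assume $\beta>0$. A test example $(x,y)$ is a fresh clean example whose label is corrupted in any way with $\P(y\ne\tilde y)\le\eta$.

The network has any width $m\ge1$, fixed output weights $a_j\in\{\pm1/\sqrt m\}$, and a trainable matrix $W\in\R^{m\times p}$ with rows $w_j$:
\[
f(x;W)=\sum_{j=1}^ma_j\phi(\ip{w_j}{x}).
\]
We call $\phi$ \emph{$\gamma$-leaky} if $\phi(u)=\int_0^u\phi'$ for a Borel function $\phi':\R\to[\gamma,1]$, and \emph{$H$-smooth} if $\phi'$ is also $H$-Lipschitz. We write $\TV(\phi')$ for the total variation of $\phi'$ on $\R$. It is at most $1$ if $\phi'$ is monotone, as it is for the leaky ReLU and for the smoothed leaky ReLU of \cite{FCB}.

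Let $\ell(u)=\log(1+e^{-u})$, $g=-\ell'$, and $\hat L(W)=\frac1n\sum_i\ell(y_if(x_i;W))$. Write $f_i^{(t)}=y_if(x_i;\Wt t)$ for the margins and $g_i^{(t)}=g(f_i^{(t)})$. Gradient descent on $\hat L$ with step size $\alpha>0$ is the iteration
\[
w_j^{(t+1)}=w_j^{(t)}+\frac{\alpha a_j}{n}\sum_{i=1}^ng_i^{(t)}\phi'(\ip{w_j^{(t)}}{x_i})\,y_ix_i .
\]
The \emph{clean error} is $\err(W)=\P(\tilde yf(x;W)\le0)$. The test error $\P(yf(x;W)\le0)$ is at most $\eta+\err(W)$. If the test label is flipped independently with probability $\eta$, it is also at least $\eta+(1-2\eta)\err(W)$.

For a failure probability $\delta\in(0,1/2)$, our first two theorems use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $n\ge C\beta^{-2}\log(1/\delta)$.
\item\label{A2} $p\ge C\max\{n\|\mu\|^2,\ \beta^{-2}(n+\log^2(n)\log(1/\delta))\}$.
\item\label{A3} $\alpha\le\beta n/(Cp)$.
\item\label{A4} $\|\Wt0\|_F\le n/p$.
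\end{enumerate}

\section{Main Results}
Our main theorem establishes benign overfitting in linear dimension and up to noise rate one half.

\begin{theorem}\label{thm:main}
For all $\gamma,\kappa\in(0,1]$ and $V>0$ there is $C>1$ such that, with probability at least $1-\delta$ over the clean sample, the following holds for all labels, step sizes and initializations satisfying \ref{A1}--\ref{A4}. Let $\phi$ be $\gamma$-leaky, and suppose that $\TV(\phi')\le V$ or that $k\le n/C$.
\begin{enumerate}
\item If $0<\eps\le1/(2n)$ and $t\ge Cn/(\alpha p\eps)$, then $\hat L(\Wt t)\le\eps$ and $\Wt t$ fits every training label.
\item For all $t\ge Cn/(\alpha p)$,
\[
\P\big(yf(x;\Wt t)\le0\big)\le\eta+\err(\Wt t)\le\eta+2\exp\Big(-\frac{(1-2k/n)^2\,n\|\mu\|^4}{Cp}\Big).
\]
\end{enumerate}
\end{theorem}

This contains Theorem~3.1 of \cite{FCB}. Under the assumptions made there with a large enough constant, $k\le n/C$ and \ref{A1}--\ref{A4} hold with high probability, and the number of iterations required there exceeds ours. Besides the conditions on the dimension and the noise rate, several others are relaxed. We need neither smoothness, nor log-concavity of $z$, nor the bound $\|\mu\|^2\ge C\log(n/\delta)$. For fixed $\beta$ the step size can be of order $n/p$ rather than $1/p^2$, and then $O(1/\eps)$ iterations suffice rather than order $p^2/(\|\mu\|^2\eps^2)$.

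The next result shows that the exponent, including its dependence on $k$, is correct. Define
\begin{equation}\label{eq:params}
\begin{gathered}
\Gamma=\beta\|\mu\|^2\sqrt{n/\bp},\qquad \zeta=\frac{n\|\mu\|^2}{\bp},\qquad \ba=\frac{\alpha\bp}{n},\qquad
\theta=\frac{\sqrt n+\log(n)\sqrt{\log(1/\delta)}}{\sqrt p},\\
\Delta=\zeta+\beta^{-1}\Big(\theta+\ba+\sqrt{\log(1/\delta)/n}\Big).
\end{gathered}
\end{equation}
Assumptions \ref{A1}--\ref{A3} give $\Delta\lesssim C^{-1/2}$. Let $\chi=|\sum_ja_j|/\sqrt m$ be the imbalance of the output layer. It is zero if half of the signs are positive, and typically of order $m^{-1/2}$ for random signs.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, suppose that the clusters are Gaussian, $\TV(\phi')\le V$ and $\chi\le1/C$. Then on the same event, for all $t\ge Cn/(\alpha p)$,
\[
\big|\Phi^{-1}(\err(\Wt t))+\Gamma\big|\le C\sqrt{\Delta+\chi}\,(1+\Gamma).
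\]
\end{theorem}

Consider a sequence of problems with $\Delta+\chi\to0$. If $\Gamma$ stays bounded, the clean error is $\Phi(-\Gamma)+o(1)$. If $\Gamma\to\infty$, then
\[
\log\err(\Wt t)=-(1+o(1))\,\frac{(1-2k/n)^2\,n\|\mu\|^4}{2p},
\]
uniformly in $t\ge Cn/(\alpha p)$. To this order the error does not depend on the activation, on which labels were flipped, or on how long the network is trained.

Our last theorem puts no upper bound on $\|\mu\|$ and no condition on the initialization.

\begin{theorem}\label{thm:all}
For all $\gamma,\kappa\in(0,1]$ there is $C>1$ such that, with probability at least $1-\delta$ over the clean sample, the following holds for all labels and all $\Wt0$. Let $\phi$ be $\gamma$-leaky and $H$-smooth, and suppose that
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item\label{B1} $\min\{n,p\}\ge C\log(1/\delta)$ and $1\le k\le n/C$;
\item\label{B2} $\min\{\|\mu\|^2,p/k\}\ge C\log(Cn/p)$;
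\item\label{B3} $1/\alpha\ge C(1+H/\sqrt m)(1+\|\mu\|^2+p/n)$.
\end{enumerate}
Then $\hat L(\Wt t)\to0$, and for all sufficiently large $t$,
\[
\err(\Wt t)\le2e^{-K/C},\qquad\text{where}\quad K=\min\Big\{\frac{n\|\mu\|^4}{p},\ \|\mu\|^2,\ \frac pk\Big\}.
\]
For Gaussian clusters we also have $\err(\Wt t)\ge C^{-1}e^{-CK}$ for all sufficiently large $t$.
\end{theorem}

Condition \ref{B2} is vacuous when $p\ge Cn$. The theorem bears on the question, raised in \cite{FCB}, of whether high dimension is necessary. Take Gaussian clusters and independent flips at a fixed small rate $\eta>0$, so that $k$ is of order $n$. Within the range of the theorem, the test error of the late iterates tends to $\eta$ if and only if $p/n\to\infty$ and $n\|\mu\|^4/p\to\infty$. No amount of signal makes up for a bounded ratio $p/n$. When the noise rate is allowed to decrease, the relevant ratio is $p/k$. For instance, if $n=p^2$ and $k=\|\mu\|^2=\sqrt p$, the network fits all the flipped labels and has clean error $\exp(-\Theta(\sqrt p))$.

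Theorems~\ref{thm:exact} and~\ref{thm:all} are proved in Appendices~\ref{app:exact} and~\ref{app:all}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We derive the theorem from a sequence of lemmas, whose proofs are in Appendix~\ref{app:lemmas}. Lemmas~\ref{lem:test}--\ref{lem:signal} do not use \ref{A1}--\ref{A4}, and will also serve for Theorem~\ref{thm:all}.

All difference quotients of $\phi$ lie in $[\gamma,1]$, and $\sum_ja_j^2=1$. This gives two facts that we use repeatedly:
\begin{gather}
|f(x;W)-f(x';W')|\le\|Wx-W'x'\|,\label{eq:lip}\\
\min_ja_j\ip{w_j}{u}\ge\lambda/m\ge0\quad\Longrightarrow\quad f(x+su;W)-f(x;W)\ge\gamma\lambda s\ \text{ for all $x$ and all $s\ge0$}.\label{eq:mono}
\end{gather}
The clean error is controlled by the margin at the two cluster centers,
\[
b(W)=\min\{f(\mu;W),-f(-\mu;W)\}.
\]
If the hypothesis of \eqref{eq:mono} holds with $u=\mu$, then $b(W)\ge\gamma\lambda$.

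\begin{lemma}\label{lem:test}
For every matrix $W$, the variable $\|Wz\|$ has sub-Gaussian norm $\lesssim\|W\|_F$. If $b(W)>0$, then $\err(W)\le2\exp(-c\,b(W)^2/\|W\|_F^2)$.
\end{lemma}

We next record what we need from the sample. Let $X,Z\in\R^{n\times p}$ have rows $x_i,z_i$, and write $\tilde{\mathbf y}=(\tilde y_i)_{i\in[n]}$. Put $\hat\mu=\mu/\|\mu\|$, $\Pi=I-\hat\mu\hat\mu^\top$, and
\[
\xi=Z\hat\mu,\qquad \psi=X\hat\mu=\|\mu\|\tilde{\mathbf y}+\xi,\qquad E=Z\Pi Z^\top/\bp-I,\qquad \iota=\frac1n\sum_i\tilde y_i .
\]
Then
\begin{equation}\label{eq:gram}
XX^\top/\bp=I+E+\psi\psi^\top/\bp .
\end{equation}
Let $d(r)=r\log(en/r)+\log(1/\delta)$ for $r\in[0,n]$. This function is increasing, concave and subadditive.

\begin{lemma}\label{lem:sample}
Suppose $\log(1/\delta)\le n$. With probability at least $1-\delta$:
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item\label{E1} for every $S\subseteq[n]$ with $d(|S|)\le p$, $\ \|E_{SS}\|\le C_0\sqrt{d(|S|)/p}$ and $\|\xi_S\|\le C_0\sqrt{d(|S|)}$;
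\item\label{E2} $\|Z\|\le C_0(\sqrt n+\sqrt p)$ and $|\iota|\le C_0\sqrt{\log(1/\delta)/n}$.
\end{enumerate}
\end{lemma}

\begin{definition}
The sample is \emph{good} if \ref{E1} and \ref{E2} hold.
\end{definition}

From now on the sample is good, and the rest of the argument is deterministic. Define
\[
\Lambda_i^{(t)}=\ba\sum_{s<t}g_i^{(s)},\qquad
\nu_{ij}^{(t)}=\ba\,a_jy_i\sum_{s<t}g_i^{(s)}\phi'(\ip{w_j^{(s)}}{x_i}),
\]
and let $\nu_j^{(t)}\in\R^n$ be the $j$th column of $\nu^{(t)}$. Then
\begin{equation}\label{eq:rep}
w_j^{(t)}=w_j^{(0)}+X^\top\nu_j^{(t)}/\bp,\qquad \gamma\Lambda_i^{(t)}\le\frac{\nu_{ij}^{(t)}}{a_jy_i}\le\Lambda_i^{(t)} .
\end{equation}
In particular $\gamma\|\Lambda^{(t)}\|\le\|\nu^{(t)}\|_F\le\|\Lambda^{(t)}\|$. At small noise rates, a comparison of two norms of $\Lambda^{(t)}$ can take the place of a bound on all loss ratios.

\begin{lemma}\label{lem:signal}
If $(2\sqrt k+\|\xi\|/\|\mu\|)\,\|\Lambda^{(t)}\|\le\frac\gamma2\|\Lambda^{(t)}\|_1$, then
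$b(\Wt t)\ge\gamma^2\|\mu\|^2\|\Lambda^{(t)}\|_1/(2\bp)-\|\Wt0\mu\|$.
\end{lemma}

For the rest of this section we assume \ref{A1}--\ref{A4} with $C$ large, so that $\Delta$ is as small a constant as we like. Since $d(n)\le2n\le p$, a good sample satisfies
\begin{equation}\label{eq:cond}
\|\xi\|\lesssim\sqrt n,\qquad\|\psi\|\lesssim\sqrt n(\|\mu\|+1),\qquad\|XX^\top/\bp-I\|\lesssim\Delta,\qquad|\iota|\lesssim\beta\Delta .
\end{equation}
By \eqref{eq:gram} and \eqref{eq:rep}, the preactivations of neuron $j$ are its coefficients plus a perturbation:
\begin{equation}\label{eq:pre}
Xw_j^{(s)}-\nu_j^{(s)}=Xw_j^{(0)}+E\nu_j^{(s)}+\psi\ip{\psi}{\nu_j^{(s)}}/\bp .
\end{equation}
The spectral norm of $E$ controls this perturbation at any one time. That is not enough, because different examples can meet their largest perturbations at different times. However, each $\nu_{ij}^{(s)}$ is monotone in $s$, and the next lemma uses this to place the maximum over time inside the norm. The path in the lemma may depend on $E$ in any way.

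\begin{lemma}\label{lem:max}
Let $v^{(0)}=0,v^{(1)},\dots,v^{(t)}\in\R^n$, and suppose that each sequence $s\mapsto v_i^{(s)}$ is monotone. Then
\[
\Big(\sum_{i=1}^n\max_{s\le t}\,(Ev^{(s)})_i^2\Big)^{1/2}\lesssim\theta\,\|v^{(t)}\| .
\]
\end{lemma}

We now describe the ideal trajectory. Without the perturbation, and in continuous time, the coefficients would satisfy $d\nu_{ij}=a_jy_i\phi'(\nu_{ij})\,d\Lambda_i$. With $\Psi(u)=\int_0^udv/\phi'(v)$, this integrates to $\Psi(\nu_{ij})=a_jy_i\Lambda_i$. For $y\in\{\pm1\}$ we therefore define
\[
F_y(u)=y\sum_ja_j\phi\big(\Psi^{-1}(a_jyu)\big),\qquad
\check\Lambda_y^{(s+1)}=\check\Lambda_y^{(s)}+\ba\,g\big(F_y(\check\Lambda_y^{(s)})\big),\qquad
\check\nu_{ij}^{(s)}=\Psi^{-1}\big(a_jy_i\check\Lambda_{y_i}^{(s)}\big),
\]
with $\check\Lambda_y^{(0)}=0$. The difference quotients of $\Psi^{-1}$ lie in $[\gamma,1]$, and those of $F_y$ lie in $[\gamma^2,1]$. The overall scale is given by the recursion $M^{(s+1)}=M^{(s)}+\ba\,g(M^{(s)})$ with $M^{(0)}=0$.

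Fix $t\ge1/\ba$ and write $M=M^{(t)}$ and $\sigma=M\sqrt{n/\bp}$. Since $g\ge1/4$ on $[0,1]$, we have $M\ge1/4$. We measure the perturbations by
\[
e_{ij}=\max_{s\le t}\big|\ip{w_j^{(s)}}{x_i}-\nu_{ij}^{(s)}\big|,\qquad e_i=\Big(\sum_je_{ij}^2\Big)^{1/2},\qquad\calE=\Big(\frac1n\sum_ie_i^2\Big)^{1/2}.
\]
The following stability estimate has no factor that grows with time.

\begin{lemma}\label{lem:single}
For all $i,j$ and all $s\le t$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M^{(s)}-e_i-\ba\le\Lambda_i^{(s)}\le\gamma^{-2}(M^{(s)}+e_i+\ba)$. The same bounds hold for $\check\Lambda_y^{(s)}$ with $e_i$ replaced by $0$.
\item If $\TV(\phi')\le V$, then $|\nu_{ij}^{(s)}-\check\nu_{ij}^{(s)}|\lesssim e_{ij}+|a_j|(e_i+\ba)$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:max} bounds the perturbations in terms of the coefficients, and Lemma~\ref{lem:single} does the reverse. Together they give the following.

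\begin{lemma}\label{lem:loop}
We have $\|\Lambda^{(t)}\|_1\ge nM/2$, $\|\Lambda^{(t)}\|\lesssim\sqrt nM$ and $\|\Wt t\|_F\lesssim\sigma$. If $\TV(\phi')\le V$, then also $\|\nu^{(t)}-\check\nu^{(t)}\|_F\lesssim\beta\Delta\sqrt nM$.
\end{lemma}

Let $\check W$ be the ideal network, with rows $\check w_j=X^\top\check\nu_j^{(t)}/\bp$. Each row is a combination of the two class sums:
\begin{equation}\label{eq:ideal}
\check w_j=a_j\sigma(c_{j,+}u_++c_{j,-}u_-),\qquad
u_y=\frac1{\sqrt{n\bp}}\sum_{i:\,y_i=y}y_ix_i,\qquad
c_{j,y}=\frac{\Psi^{-1}(a_jy\check\Lambda_y^{(t)})}{a_jyM}\asymp1 ,
\end{equation}
where the last estimate is Lemma~\ref{lem:single}(a). A neuron may weight the two classes very differently. This does no harm, because \emph{each} observed class is correlated with the truth, wherever the flips are placed:
\begin{equation}\label{eq:class}
\sum_{i:\,y_i=y}y_i\tilde y_i=\sum_{i=1}^n\frac{1+yy_i}{2}\,y_i\tilde y_i=\frac n2(\beta+y\iota).
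\end{equation}

\begin{lemma}\label{lem:approx}
If $\TV(\phi')\le V$, then for $y\in\{\pm1\}$,
\[
\|\Wt t-\check W\|_F\lesssim\Delta\sigma,\qquad
\|(\Wt t-\check W)\mu\|\lesssim\sigma\sqrt\Delta(1+\Gamma),\qquad
|\ip{u_y}{\mu}-\Gamma/2|\lesssim\sqrt\Delta(1+\Gamma).
\]
\end{lemma}

The last lemma concerns the training loss. The conditioning of the Gram matrix takes the place of smoothness.

\begin{lemma}\label{lem:opt}
For all $t\ge0$, $\ 1/\hat L(\Wt t)\ge\gamma^2\ba t/16-n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample is good with probability at least $1-\delta$. By Lemma~\ref{lem:opt}, $\hat L(\Wt t)\le\eps$ once $t\ge32/(\gamma^2\ba\eps)$. Each individual loss is then at most $1/2<\log2$, so all margins are positive. This proves the first part.

In the second part $t\ge1/\ba$. The bound is trivial if $\Gamma<1$ and $C$ is large, so let $\Gamma\ge1$. By Lemmas~\ref{lem:test} and~\ref{lem:loop}, it suffices to show that $b(\Wt t)\gtrsim\sigma\Gamma$.

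Suppose $\TV(\phi')\le V$. Lemma~\ref{lem:approx} gives $\ip{u_\pm}{\mu}\ge\Gamma/4$. Hence $a_j\ip{\check w_j}{\mu}\gtrsim\sigma\Gamma/m$ for all $j$ by \eqref{eq:ideal}, and $b(\check W)\gtrsim\sigma\Gamma$ by \eqref{eq:mono}. By \eqref{eq:lip} and Lemma~\ref{lem:approx}, $|b(\Wt t)-b(\check W)|\lesssim\sqrt\Delta\,\sigma\Gamma$, and the claim follows.

Suppose instead that $k\le n/C$. We have $\|\mu\|=\Gamma/(\beta\sqrt\zeta)\ge\Delta^{-1/2}$. So by \eqref{eq:cond} and Lemma~\ref{lem:loop}, the hypothesis of Lemma~\ref{lem:signal} holds for large $C$. The main term in that lemma is $\gtrsim\zeta M\ge\sigma\Gamma$, while $\|\Wt0\mu\|\le n\|\mu\|/p\lesssim\sigma\sqrt\zeta\le\sigma\sqrt\Delta$. The claim follows again.
\end{proof}

\section{Discussion}
We have shown that benign overfitting of leaky networks trained on the logistic loss requires neither nearly orthogonal samples nor a small noise rate. For weak signals, gradient descent treats clean and noisy examples almost identically, and a balanced network behaves like the classifier $\sgn\ip{\sum_iy_ix_i}{x}$. For strong signals, the cost of memorizing $k$ labels limits the error exponent to order $p/k$.

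Some cases remain open. We do not treat noise rates near $1/2$ and signals $n\|\mu\|^2\gtrsim p$ together. Theorem~\ref{thm:all} concerns late iterates, and its proof gives no polynomial bound on when they begin. Finally, although that theorem allows $n\gg p$, its assumptions make the noisy sample linearly separable. When the noise rate is fixed and $n/p\to\infty$, the network must use its nonlinearity to interpolate, and our arguments do not apply.

\appendix
\section{Omitted Proofs from Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Concentration Inequalities}
We use the fact that a linear combination, with unit coefficient vector, of independent centered variables of sub-Gaussian norm at most $2$ has sub-Gaussian norm bounded by an absolute constant \cite[Proposition~2.6.1]{Ver}.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We have $\E\exp(c\ip uz^2)\le2$ for all unit vectors $u$. For $W\neq0$, the ratio $\|Wz\|^2/\|W\|_F^2$ is a convex combination of such squares, so $\E\exp(c\|Wz\|^2/\|W\|_F^2)\le2$ by Jensen's inequality. By \eqref{eq:lip}, $\tilde yf(\tilde y\mu+z;W)\ge b(W)-\|Wz\|$. Now apply Markov's inequality.
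\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix a unit vector $v\in\R^n$. The coordinates of $Z^\top v$ are independent and centered with bounded sub-Gaussian norms, and $\E\|Z^\top v\|^2=\bp$. Also $\ip\xi v=\ip{Z^\top v}{\hat\mu}$. By Bernstein's inequality \cite[Theorem~2.8.1]{Ver} and the sub-Gaussian tail bound, with probability at least $1-4e^{-u}$,
\[
\big|\|Z^\top v\|^2-\bp\big|\lesssim\sqrt{pu}+u,\qquad|\ip\xi v|\lesssim\sqrt u .
\]
For each $r\in[n]$ there are at most $(en/r)^r$ sets $S$ of size $r$, and the unit sphere of $\R^S$ has a $1/4$-net of size at most $9^r$. Apply the bounds to all net points, with $u$ a large absolute multiple of $d(r)$. The total failure probability, summed over $r$, is at most $\delta/3$. Now $\bp\,v^\top Ev=\|Z^\top v\|^2-\bp-\ip\xi v^2$, and $\|E_{SS}\|$ and $\|\xi_S\|$ are at most twice the maxima of $|v^\top Ev|$ and $|\ip\xi v|$ over the net. This gives \ref{E1}.

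With probability at least $1-2e^{-u^2}$ we have $\|Z\|\lesssim\sqrt n+\sqrt p+u$ \cite[Theorem~4.4.5]{Ver}. Together with Hoeffding's inequality for $\iota$, this gives \ref{E2} with failure probability at most $2\delta/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}
Write $\Lambda=\Lambda^{(t)}$ and $\lambda_{ij}=\nu_{ij}^{(t)}/(a_jy_i)\in[\gamma\Lambda_i,\Lambda_i]$. By \eqref{eq:rep} and Cauchy--Schwarz,
\begin{align*}
m\bp\,a_j\ip{w_j^{(t)}-w_j^{(0)}}{\mu}
&=\|\mu\|^2\Big(\sum_i\lambda_{ij}-2\sum_{i\in\calN}\lambda_{ij}+\sum_i\frac{\lambda_{ij}y_i\xi_i}{\|\mu\|}\Big)\\
&\ge\|\mu\|^2\Big(\gamma\|\Lambda\|_1-\Big(2\sqrt k+\frac{\|\xi\|}{\|\mu\|}\Big)\|\Lambda\|\Big)\ge\frac\gamma2\|\mu\|^2\|\Lambda\|_1 .
\end{align*}
Apply \eqref{eq:mono} to $\Wt t-\Wt0$, and then \eqref{eq:lip}.\qed

\subsection{Proof of Lemma~\ref{lem:max}}
Given $r\in[n]$, split a vector $h\in\R^n$ into blocks $h=h_{[1]}+h_{[2]}+\cdots$, where $h_{[1]}$ keeps the $r$ entries of largest magnitude, $h_{[2]}$ keeps the next $r$, and so on. Each entry of $h_{[q+1]}$ has magnitude at most $\|h_{[q]}\|_1/r$, so
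\begin{equation}\label{eq:blocks}
\sum_{q\ge2}\|h_{[q]}\|\le\|h\|_1/\sqrt r .
\end{equation}
Let $I\subseteq[n]$. Applying \ref{E1} to the union of $I$ and the support of each block, and using the subadditivity of $d$, we get
\begin{equation}\label{eq:rect}
\|(Eh)_I\|\le C_0\sqrt{\frac{d(|I|)+d(r)}{p}}\Big(\|h\|+\frac{\|h\|_1}{\sqrt r}\Big).
\end{equation}

We may assume $\|v^{(t)}\|=1$. Interpolate the path linearly. Each coordinate keeps its sign and is nondecreasing in magnitude. Hence the quantity $u=\frac12(\|v\|^2+\|v\|_1/\|v^{(t)}\|_1)$ increases continuously from $0$ to $1$ along the path, and $v$ is constant wherever $u$ is. We can therefore write the path as $v(u)$, $u\in[0,1]$. For $u\le u'$,
\begin{equation}\label{eq:incr}
\|v(u')-v(u)\|^2\le\|v(u')\|^2-\|v(u)\|^2\le2(u'-u),\qquad\|v(u')-v(u)\|_1\le2\sqrt n\,(u'-u).
\end{equation}

Let $u_i$ maximize $|(Ev(u))_i|$. For $l\ge0$, partition $[0,1]$ into $2^l$ dyadic intervals, closed on the left, with the last one also closed on the right. Let $u_i^l$ be the left endpoint of the interval containing $u_i$. With $L=\lceil\log_2n\rceil$,
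\[
(Ev(u_i))_i=\sum_{l=1}^LD_i^l+\big(E(v(u_i)-v(u_i^L))\big)_i,\qquad D_i^l=\big(E(v(u_i^l)-v(u_i^{l-1}))\big)_i .
\]
By \eqref{eq:incr}, the last term has magnitude at most $2\|E\|/\sqrt n$. These terms thus form a vector of norm at most $2\|E\|\lesssim\theta$.

Fix $l\in[L]$ and let $r=\lceil n2^{-l}\rceil\le2n2^{-l}$. Divide $[n]$ into $2^l$ groups, possibly empty, according to the interval of level $l$ that contains $u_i$. Within a group $I$, the increment $h=v(u_i^l)-v(u_i^{l-1})$ does not depend on $i$, and $\|h\|+\|h\|_1/\sqrt r\le4\cdot2^{-l/2}$ by \eqref{eq:incr}. By concavity, $\sum_Id(|I|)\le2^ld(r)$. Hence \eqref{eq:rect} gives
\[
\|D^l\|^2\le\frac{16C_0^2\,2^{-l}}{p}\sum_I\big(d(|I|)+d(r)\big)\le\frac{32C_0^2\,d(r)}{p}\lesssim\frac{n2^{-l}(1+l)+\log(1/\delta)}{p}.
\]
Taking square roots and summing over $l\le L$ yields $\sum_l\|D^l\|\lesssim\theta$.\qed

\subsection{Proof of Lemma~\ref{lem:single}}
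We use the following comparison principle. Let $A_s$ and $B_s$ start at $0$ and have increments in $[0,\ba]$, and let $D\ge0$.
\begin{equation}\label{eq:compare}
\begin{gathered}
\text{If $A_{s+1}-A_s\le B_{s+1}-B_s$ whenever $s<t$ and $A_s>B_s+D$,}\\
\text{then $A_s\le B_s+D+\ba$ for all $s\le t$.}
\end{gathered}
\end{equation}
Indeed, $A_s-B_s$ can increase only from a value at most $D$, and then by at most $\ba$.

\paragraph{Part (a).} By Cauchy--Schwarz,
\begin{equation}\label{eq:margin}
\Big|f_i^{(s)}-y_i\sum_ja_j\phi(\nu_{ij}^{(s)})\Big|\le e_i .
\end{equation}
With \eqref{eq:rep} this gives $\gamma^2\Lambda_i^{(s)}-e_i\le f_i^{(s)}\le\Lambda_i^{(s)}+e_i$. Since $g$ is decreasing, \eqref{eq:compare} applies with $D=e_i$ to the pairs $(A_s,B_s)=(M^{(s)},\Lambda_i^{(s)})$ and $(\gamma^2\Lambda_i^{(s)},M^{(s)})$. The proof for $\check\Lambda_y$ is the same, because $\gamma^2u\le F_y(u)\le u$ for $u\ge0$.

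\paragraph{Part (b).} Fix $i,j$. Write $\nu_q=\nu_{ij}^{(q)}$, $h_q=\ip{w_j^{(q)}}{x_i}$ and $\omega=e_{ij}+\ba|a_j|$. By definition, $a_jy_i\Lambda_i^{(s)}=\sum_{q<s}(\nu_{q+1}-\nu_q)/\phi'(h_q)$, and so
\[
\Psi(\nu_s)-a_jy_i\Lambda_i^{(s)}=\sum_{q<s}\int_{\nu_q}^{\nu_{q+1}}\Big(\frac1{\phi'(v)}-\frac1{\phi'(h_q)}\Big)dv .
\]
In the $q$th integral $|v-h_q|\le\omega$. Let $T(v)$ be the variation of $\phi'$ on $(-\infty,v]$. The integrand has magnitude at most $\gamma^{-2}(T(v+\omega)-T(v-\omega))$. The intervals of integration do not overlap, since $\nu_q$ is monotone. Therefore
\[
\big|\Psi(\nu_s)-a_jy_i\Lambda_i^{(s)}\big|\le\gamma^{-2}\int_\R\big(T(v+\omega)-T(v-\omega)\big)dv\le2\gamma^{-2}V\omega .
\]
As $\Psi^{-1}$ is $1$-Lipschitz,
\begin{equation}\label{eq:psi}
\big|\nu_{ij}^{(s)}-\Psi^{-1}(a_jy_i\Lambda_i^{(s)})\big|\lesssim e_{ij}+\ba|a_j| .
\end{equation}
Substituting this into \eqref{eq:margin} gives $|f_i^{(s)}-F_{y_i}(\Lambda_i^{(s)})|\le D_0$ for all $s\le t$, where $D_0\lesssim e_i+\ba$. The difference quotients of $F_{y_i}$ are at least $\gamma^2$. So \eqref{eq:compare} applies with $D=D_0/\gamma^2$ to $\Lambda_i$ and $\check\Lambda_{y_i}$, in either order, and gives $|\Lambda_i^{(s)}-\check\Lambda_{y_i}^{(s)}|\lesssim e_i+\ba$. Combining this with \eqref{eq:psi} proves (b).\qed

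\subsection{Proof of Lemma~\ref{lem:loop}}
Let
\[
N=\frac{\|\Lambda^{(t)}\|}{\sqrt n},\qquad S=\frac1n\Big(\sum_j\max_{s\le t}\ip{\tilde{\mathbf y}}{\nu_j^{(s)}}^2\Big)^{1/2}.
\]
For $s\le t$ we have $\|\nu_j^{(s)}\|\le|a_j|\sqrt nN$, so $S\le N$. We bound the contributions to $\calE$ of the three terms in \eqref{eq:pre}. The first contributes at most $\|X\|\|\Wt0\|_F/\sqrt n\lesssim\sqrt{n/p}\lesssim\theta M$. The second contributes $\lesssim\theta N$, by Lemma~\ref{lem:max} applied to each $\nu_j$. By \eqref{eq:cond}, the third contributes at most
\[
\frac{\|\psi\|}{\sqrt n\,\bp}\big(n\|\mu\|S+\sqrt n\|\xi\|N\big)\lesssim\frac{n(\|\mu\|+1)}{\bp}\big(\|\mu\|S+N\big)\lesssim\zeta S+\theta N,
\]
where we used $n\|\mu\|/\bp=\sqrt{\zeta n/\bp}\lesssim\theta$. Thus
\begin{equation}\label{eq:loop}
\calE\lesssim\theta(M+N)+\zeta S .
\end{equation}
By Lemma~\ref{lem:single}(a), $S\le N\lesssim M+\calE$. So $\calE\lesssim\Delta(M+\calE)$, and since $\Delta$ is small, $\calE\lesssim\Delta M$ and $N\lesssim M$. Lemma~\ref{lem:single}(a) also gives $\|\Lambda^{(t)}\|_1\ge n(M-\calE-\ba)\ge nM/2$. By \eqref{eq:rep}, $\|\Wt t\|_F\le n/p+\|X\|\sqrt nN/\bp\lesssim\sigma$.

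Now let $\TV(\phi')\le V$. By Lemma~\ref{lem:single}(b),
\begin{equation}\label{eq:dev}
\Big(\frac1n\sum_{i,j}\max_{s\le t}\big(\nu_{ij}^{(s)}-\check\nu_{ij}^{(s)}\big)^2\Big)^{1/2}\lesssim\calE+\ba .
\end{equation}
The entry $\check\nu_{ij}^{(s)}$ depends on $i$ only through $y_i$, and has magnitude $\lesssim|a_j|M$. So \eqref{eq:class} and \eqref{eq:cond} give $|\ip{\tilde{\mathbf y}}{\check\nu_j^{(s)}}|\lesssim n\beta|a_j|M$. With \eqref{eq:dev}, this yields $S\lesssim\beta M+\calE+\ba$. Substituting into \eqref{eq:loop} and absorbing the term $\zeta\calE$, we get
\[
\calE+\ba\lesssim(\theta+\zeta\beta+\ba)M\le\beta\Delta M .
\]
The last claim now follows from \eqref{eq:dev}.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}
We have $\Wt t-\check W=\Wt0+(\nu^{(t)}-\check\nu^{(t)})^\top X/\bp$. The first bound follows from Lemma~\ref{lem:loop}, since $\|X\|\lesssim\sqrt{\bp}$ and $\|\Wt0\|_F\le n/p\lesssim\theta\sigma$. Since $X\mu=\|\mu\|\psi$,
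\[
\|(\Wt t-\check W)\mu\|\lesssim\frac{n\|\mu\|}{p}+\beta\Delta M\,\frac{n(\|\mu\|^2+\|\mu\|)}{\bp}\lesssim\sigma\big(\sqrt\zeta+\Delta\Gamma\big).
\]
Finally, by \eqref{eq:class} and \eqref{eq:cond},
\[
\Big|\ip{u_y}{\mu}-\frac\Gamma2\Big|\le\frac{|\iota|\,\Gamma}{2\beta}+\frac{\|\mu\|\|\xi\|}{\sqrt{\bp}}\lesssim\Delta\Gamma+\sqrt\zeta .
\]
It remains to use $\zeta\le\Delta\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}
Let $G=XX^\top/\bp$. For large $C$ we have $\|G-I\|\le\gamma^2/2$ and $\ba\le\gamma^2/2$. Fix a step $s$, and let $\mathbf g=(g_i^{(s)})_i$ and $h_i=f_i^{(s+1)}-f_i^{(s)}$. The preactivations of neuron $j$ change by $\ba GA_j$, where $A_j=\big(a_jy_ig_i^{(s)}\phi'(\ip{w_j^{(s)}}{x_i})\big)_i$. Hence $h_i=\ba\sum_ja_jy_i\vartheta_{ij}(GA_j)_i$ for some difference quotients $\vartheta_{ij}\in[\gamma,1]$.

Let $B_j=(a_jy_ig_i^{(s)}\vartheta_{ij})_i$. Then $\ip{B_j}{A_j}\ge\gamma^2\|\mathbf g\|^2/m$, and both vectors have norm at most $\|\mathbf g\|/\sqrt m$. It follows that
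\[
\ip{\mathbf g}{h}=\ba\sum_j\ip{B_j}{GA_j}\ge\frac{\ba\gamma^2}{2}\|\mathbf g\|^2,\qquad\|h\|^2\le\ba^2\sum_j\|GA_j\|^2\le4\ba^2\|\mathbf g\|^2 .
\]
Write $L_s=\hat L(\Wt s)$. Since $\ell''\le1/4$,
\[
n(L_s-L_{s+1})\ge\ip{\mathbf g}{h}-\|h\|^2/8\ge\ba\gamma^2\|\mathbf g\|^2/4 .
\]
Also $L_0\le\log2+\|X\|\|\Wt0\|_F/\sqrt n\le1$. If some margin is nonpositive then $\|\mathbf g\|^2\ge1/4$, so this happens at no more than $16n/(\ba\gamma^2)$ steps. At every other step $\|\mathbf g\|^2/n\ge L_s^2/4$, because $\ell\le2g$ on $[0,\infty)$. At such a step $1/L_{s+1}\ge1/L_s+\ba\gamma^2/16$. Summing over $s<t$ completes the proof.\qed

\section{The Exact Error, Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We keep the notation of Section~\ref{sec:proof}, with $\bp=p$. Let $\Delta'=\Delta+\chi$, $\tau=\sqrt{\Delta'}(1+\Gamma)$, and $u=u_++u_-=(np)^{-1/2}\sum_iy_ix_i$. We show that the network nearly has the sign of $\ip ux$.

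For $v\ge0$,
\[
|F_+(v)-F_-(v)|=\chi\sqrt m\,\big|\phi(\Psi^{-1}(v/\sqrt m))+\phi(\Psi^{-1}(-v/\sqrt m))\big|\le\chi v .
\]
Since $\check\Lambda_\pm^{(s)}\lesssim M$ for $s\le t$, the comparison principle \eqref{eq:compare} gives $|\check\Lambda_+^{(t)}-\check\Lambda_-^{(t)}|\lesssim\chi M+\ba\lesssim\Delta'M$. Put
\[
c_\pm=\frac{\Psi^{-1}(\pm\check\Lambda_+^{(t)}/\sqrt m)}{\pm M/\sqrt m}\asymp1 .
\]
Then the coefficients in \eqref{eq:ideal} satisfy $|c_{j,y}-c_{\sgn(a_jy)}|\lesssim\Delta'$. In $f(x;\check W)$, replace each $c_{j,y}$ by $c_{\sgn(a_jy)}$, and then replace the numbers of positive and negative neurons by $m/2$. This changes the value by $\lesssim\Delta'\sigma(|\ip{u_+}x|+|\ip{u_-}x|)$, and the result is
\[
\frac{\sqrt m}{2}\Big[\phi\Big(\frac{\sigma\ip{c_+u_++c_-u_-}{x}}{\sqrt m}\Big)-\phi\Big(-\frac{\sigma\ip{c_-u_++c_+u_-}{x}}{\sqrt m}\Big)\Big]=\sigma\,\omega(x)\ip ux
\]
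for some $\omega(x)\asymp1$. The equality holds because the two arguments of $\phi$ differ by $\sigma(c_++c_-)\ip ux/\sqrt m$. By \eqref{eq:lip},
\[
\big|f(x;\Wt t)/\sigma-\omega(x)\ip ux\big|\lesssim Q(x):=\|(\Wt t-\check W)x\|/\sigma+\Delta'\big(|\ip{u_+}x|+|\ip{u_-}x|\big).
\]

The function $Q$ is a seminorm, and $Q(\mu)\lesssim\tau$ by Lemma~\ref{lem:approx}. By \eqref{eq:cond}, $\|u_\pm\|\lesssim1$. So Lemmas~\ref{lem:test} and~\ref{lem:approx} show that $Q(z)$ has sub-Gaussian norm $\lesssim\Delta'$, and
\[
\P(Q(z)>\tau)\le\pi_0:=2\exp\big(-c(1+\Gamma)^2/\Delta'\big).
\]
When $Q(z)\le\tau$, the network has the sign of $\ip ux$ as soon as $|\ip ux|$ exceeds a constant multiple of $\tau$. The variable $\tilde y\ip ux$ is Gaussian with mean $\ip u\mu$ and variance $\|u\|^2$. Here $|\ip u\mu-\Gamma|\lesssim\tau$ by Lemma~\ref{lem:approx}, and $|\|u\|^2-1|\lesssim\Delta$ by \eqref{eq:cond}. Hence, for some $A\lesssim1$,
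\[
\Phi(-\Gamma-A\tau)-\pi_0\le\err(\Wt t)\le\Phi(-\Gamma+A\tau)+\pi_0 .
\]
For small $\Delta'$ we have $(A+1)\tau\le1+\Gamma$. Any interval of length $\tau$ inside $[-2(1+\Gamma),2(1+\Gamma)]$ has standard normal mass at least $\frac13\sqrt{\Delta'}\exp(-2(1+\Gamma)^2)$, which exceeds $\pi_0$ for small $\Delta'$. We may therefore delete $\pi_0$ from both bounds if we replace $A$ by $A+1$. Applying $\Phi^{-1}$ completes the proof.\qed

\section{All Signal Strengths, Proof of Theorem~\ref{thm:all}}\label{app:all}
We assume that the sample is good and that \ref{B1}--\ref{B3} hold. Let $\rho$ be the distance from the origin to the convex hull of $\{y_ix_i\}$. In this appendix we abbreviate $W=\Wt t$, $\Lambda=\Lambda^{(t)}$ and $\nu=\nu^{(t)}$, and we let $M=\min_if_i^{(t)}$ denote the smallest training margin.

\subsection{Two General Estimates}
\begin{lemma}\label{lem:late}
If $\rho>0$, then $\hat L(W)\to0$ and $M\to\infty$ as $t\to\infty$, and $\|W\|_F\le5M/(\gamma\rho)$ for all large $t$.
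\end{lemma}
\begin{proof}
Adding a matrix $U$ to the weights changes $f(x;\cdot)$ by at most $\|Ux\|$, and the change differs from its linearization by at most $H\|Ux\|^2/(2\sqrt m)$. Since $|\ell'|\le1$ and $\ell''\le1$,
\[
\hat L(W+U)\le\hat L(W)+\ip{\nabla\hat L(W)}{U}+\Big(1+\frac H{\sqrt m}\Big)\frac{\|X\|^2}{2n}\|U\|_F^2 .
\]
By \ref{E2}, $\|X\|^2/n\lesssim1+\|\mu\|^2+p/n$. Write $L_s=\hat L(\Wt s)$ and $\nabla_s=\nabla\hat L(\Wt s)$. Then \ref{B3} gives $L_s-L_{s+1}\ge\frac\alpha2\|\nabla_s\|_F^2$.

The $j$th row of $-\nabla_s$ is $a_j$ times a nonnegative combination of the $y_ix_i$. The weights sum to at least $\gamma G_s$, where $G_s=\frac1n\sum_ig_i^{(s)}$. Hence $\|\nabla_s\|_F\ge\gamma\rho G_s$. It follows that $\sum_sG_s^2<\infty$, so all margins tend to infinity and $L_s\to0$. From some time on $G_s\ge L_s/2$, and then
\[
\alpha\|\nabla_s\|_F\le\frac{2(L_s-L_{s+1})}{\|\nabla_s\|_F}\le\frac{4}{\gamma\rho}\cdot\frac{L_s-L_{s+1}}{L_s}\le\frac4{\gamma\rho}\log\frac{L_s}{L_{s+1}} .
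\]
Summing shows that $\|W\|_F-\frac4{\gamma\rho}\log(1/L_t)$ is bounded above uniformly in $t$. Finally, for large $t$ we have $nL_t\ge\ell(M)\ge e^{-M}/2$, so $\log(1/L_t)\le M+\log(2n)$.
\end{proof}

Since $M\to\infty$, terms that do not depend on $t$, such as those involving $\Wt0$, are $o(M)$. Below, $t$ is always large enough for such terms to be absorbed.

\begin{lemma}\label{lem:lower}
If $\rho>0$ and the clusters are Gaussian, then for all large $t$,
\[
\err(W)\ge\frac38\,\Phi(-B),\qquad\text{where}\quad B=\frac{2\bp\,\big(|b(W)|+2\|W\|_F\big)}{\gamma^2\rho\|\Lambda\|_1}.
\]
\end{lemma}
\begin{proof}
Let $u$ be the unit vector pointing to the nearest point of the convex hull, so that $y_i\ip{x_i}u\ge\rho$ for all $i$. By \eqref{eq:rep}, $a_j\ip{w_j-w_j^{(0)}}{u}\ge\gamma\rho\|\Lambda\|_1/(m\bp)$. Since $M\to\infty$, also $\|\Lambda\|_1\to\infty$. So for large $t$, \eqref{eq:mono} holds for $W$ with $\lambda=\gamma\rho\|\Lambda\|_1/(2\bp)$.

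With probability $1/2$, the test point comes from a given cluster whose center attains $b(W)$. On that event write $z=z_\perp-\tilde y\,su$, where $z_\perp\perp u$ and $s\sim\mathsf N(0,1)$ is independent of $z_\perp$. For $s\ge0$, \eqref{eq:lip} and \eqref{eq:mono} give
\[
\tilde yf(x;W)\le b(W)+\|Wz_\perp\|-\gamma\lambda s .
\]
By Markov's inequality, $\|Wz_\perp\|\le2\|W\|_F$ with probability at least $3/4$. If also $s\ge B$, the right side is nonpositive.
\end{proof}

By Lemmas~\ref{lem:test}, \ref{lem:late} and~\ref{lem:lower}, the theorem follows once we know that $\rho>0$, that $b(W)\gtrsim\sqrt K\|W\|_F$, and that $B\lesssim1+\sqrt K$. We verify these bounds in two regimes, apart from cases in which the desired conclusion is immediate. The regimes are separated by a large constant $C_1=C_1(\gamma,\kappa)$, and $C$ is chosen after $C_1$.

\subsection{Strong Signals}
Suppose $\|\mu\|^2\ge C_1(1+p/n)$. In this subsection the hidden constants do not depend on $C_1$. We have $K=\min\{\|\mu\|^2,p/k\}\le p$, and
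\begin{equation}\label{eq:K}
K\ge C_1\max\{1+p/n,\ \log(2+n/p)\}.
\end{equation}
For $p\ge n$ this follows from $p/k\ge Cp/n$, and for $p<n$ it follows from \ref{B2}.

Let $r=\lceil800\bp/(\kappa K)\rceil$. Then $r\asymp p/K$, $r\ge800k$, and $2r\le n$ by \eqref{eq:K}. Put $\tau=C_0\sqrt{d(2r)/(\kappa p)}$, where we take $C_0\ge1$. By \eqref{eq:K} and \ref{B1},
\[
\tau^2\lesssim\frac{\log(enK/p)}{K}+\frac{\log(1/\delta)}{p}\lesssim\frac{\log C_1}{C_1},
\]
so $\tau$ is small. By \ref{E1}, $\|E_{SS}\|\le\tau$ and $\|\xi_S\|\le\tau\sqrt{\bp}$ whenever $|S|\le2r$. In particular, $\frac12\|v\|\le\|\Pi Z^\top v\|/\sqrt{\bp}\le2\|v\|$ for all $r$-sparse $v$.

Split an arbitrary $v\in\R^n$ into blocks of size $r$ as in \eqref{eq:blocks}. Since $\Pi X^\top=\Pi Z^\top$, we get $\|X^\top v\|/\sqrt{\bp}\ge\frac12\|v_{[1]}\|-2\|v\|_1/\sqrt r$. Hence
\begin{equation}\label{eq:rip}
\sum_{q\ge1}\|v_{[q]}\|\le\frac{2\|X^\top v\|}{\sqrt{\bp}}+\frac{5\|v\|_1}{\sqrt r}.
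\end{equation}

\paragraph{The linear margin.} Every point of the convex hull is $X^\top v$ for some $v$ with $y_iv_i\ge0$ and $\|v\|_1=1$. Suppose $\|X^\top v\|\le\sqrt{\bp/r}$. Then $\sum_q\|v_{[q]}\|\le7/\sqrt r$ by \eqref{eq:rip}. Consequently $\|v_\calN\|_1\le7\sqrt{k/r}\le1/4$ and $|\ip\xi v|\le7\tau\sqrt{\bp/r}\le\sqrt K/4$. This implies
\[
\|X^\top v\|\ge\ip\psi v=\|\mu\|(1-2\|v_\calN\|_1)+\ip\xi v\ge\sqrt K/4 .
\]
Therefore $\rho\ge\min\{\sqrt{\bp/r},\sqrt K/4\}\gtrsim\sqrt K$, and Lemma~\ref{lem:late} gives $\|W\|_F\lesssim M/\sqrt K$.

\paragraph{Upper bound.} By \ref{E2} and \eqref{eq:K},
\[
\sum_i\|Wz_i\|^2\le\|Z\|^2\|W\|_F^2\lesssim(n+p)M^2/K\le nM^2/C_1 .
\]
Each cluster contains at least $n/4$ correctly labeled examples, by \ref{E2} and \ref{B1}. For large $C_1$, one of them satisfies $\|Wz_i\|\le M/2$, and then $\tilde y_if(\tilde y_i\mu;W)\ge M/2$ by \eqref{eq:lip}. Thus $b(W)\ge M/2\gtrsim\sqrt K\|W\|_F$.

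\paragraph{Lower bound.} If $K=\|\mu\|^2$, the claim follows because $\err(W)$ is at least the Bayes error $\Phi(-\|\mu\|)$. So let $K=p/k$, in which case $\|W\|_F\lesssim M\sqrt{k/p}$. For $i\in\calN$ we have $y_if(x_i;W)\ge M$ and $y_if(\tilde y_i\mu;W)\le-b(W)$. Hence
\begin{equation}\label{eq:noisy}
\|Wz_i\|\ge M+b(W)\qquad\text{for all }i\in\calN .
\end{equation}
Since $\|(ZZ^\top)_{\calN\calN}\|\le\bp(1+\tau+\tau^2)$, we have $\sum_{i\in\calN}\|Wz_i\|^2\lesssim kM^2$. So $0<b(W)\lesssim M$.

It remains to bound $\|\Lambda\|_1$ from below. By \eqref{eq:rep},
\[
\ip{w_j}{z_i}=\ip{w_j^{(0)}}{\Pi z_i}+\xi_i\ip{w_j}{\hat\mu}+\nu_{ij}+(E\nu_j)_i .
\]
Applying \eqref{eq:rip} to $\nu_j$, and using $X^\top\nu_j=\bp(w_j-w_j^{(0)})$, we get
\[
\|(E\nu_j)_\calN\|\le\tau\Big(2\sqrt{\bp}\,\|w_j-w_j^{(0)}\|+\frac{5|a_j|\,\|\Lambda\|_1}{\sqrt r}\Big).
\]
Now sum \eqref{eq:noisy} over $i\in\calN$ and use Cauchy--Schwarz:
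\[
kM\le o(M)+\tau\sqrt{k\bp}\,\|W\|_F+\|\Lambda\|_1+\tau\big(2\sqrt{k\bp}\,\|W\|_F+5\|\Lambda\|_1\big).
\]
Since $\sqrt{k\bp}\,\|W\|_F\lesssim kM$ and $\tau$ is small, $\|\Lambda\|_1\gtrsim kM$. Hence $B\lesssim pM/(\sqrt K\,kM)=\sqrt K$, as required.

\subsection{Weak and Intermediate Signals}
Suppose $\|\mu\|^2<C_1(1+p/n)$. The constant $C_1$ is now fixed, and hidden constants may depend on it. We must have $p\ge\sqrt C\,n$, since otherwise \ref{B2} would give $\|\mu\|^2\ge C\log\sqrt C>C_1(1+\sqrt C)$. Consequently $\|\mu\|^2\lesssim p/n$ and $K\asymp n\|\mu\|^4/p$. By \ref{E1},
\[
\|E\|\lesssim\sqrt{n/p},\qquad\|\xi\|\lesssim\sqrt n,\qquad\|\psi\|\lesssim\sqrt n(\|\mu\|+1)\lesssim\sqrt p .
\]
By \eqref{eq:gram}, all eigenvalues of $XX^\top$ are at least $\bp/2$. So $\rho^2\ge\bp/(2n)$, and Lemma~\ref{lem:late} gives $\|W\|_F\lesssim M\sqrt{n/p}$. By \eqref{eq:rep}, $\|W-\Wt0\|_F^2\ge\gamma^2\|\Lambda\|^2/(2\bp)$, and hence $\|\Lambda\|\lesssim\sqrt nM$.

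Next, $M\le\|Wx_i\|$ for every $i$, and $|\ip\psi{\nu_j}|\le|a_j|(\|\mu\|\|\Lambda\|_1+\|\xi\|\|\Lambda\|)$. Averaging over $i$ and using the identity \eqref{eq:pre},
\[
M\le o(M)+\frac{\|\Lambda\|_1}{n}+\frac{\|E\|\|\Lambda\|}{\sqrt n}+\frac{\|\psi\|}{\sqrt n\,\bp}\big(\|\mu\|\|\Lambda\|_1+\|\xi\|\|\Lambda\|\big)\lesssim\frac{\|\Lambda\|_1}{n}+\sqrt{\frac np}\,M .
\]
As $n/p\le C^{-1/2}$, we conclude that $\|\Lambda\|_1\gtrsim nM$.

\paragraph{Upper bound.} Since $k\le n/C$, the hypothesis of Lemma~\ref{lem:signal} holds as soon as $\|\mu\|$ exceeds a constant that does not depend on $C$. In that case $b(W)\gtrsim Mn\|\mu\|^2/p\gtrsim\sqrt K\|W\|_F$. Otherwise $K\le\|\mu\|^2\lesssim1$, and the bound $2e^{-K/C}$ is trivial for large $C$.

\paragraph{Lower bound.} We have
\[
|b(W)|\le\|W\mu\|\le o(M)+\frac{\|\Lambda\|\|\psi\|\|\mu\|}{\bp}\lesssim\frac{Mn(\|\mu\|^2+\|\mu\|)}{p}\lesssim M\sqrt{\frac np}\,(\sqrt K+1),
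\]
while $\rho\|\Lambda\|_1/\bp\gtrsim M\sqrt{n/p}$. Hence $B\lesssim1+\sqrt K$. This completes the proof of Theorem~\ref{thm:all}.\qed

\begin{thebibliography}{KGM+24}

\bibitem[BLLT20]{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences}, 2020.

\bibitem[BGMS18]{BGMS} A.~Brutzkus, A.~Globerson, E.~Malach and S.~Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}, 2018.

\bibitem[CRT06]{CRT} E.~J. Cand\`es, J.~K. Romberg and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Communications on Pure and Applied Mathematics}, 2006.

\bibitem[CCBG22]{CCBG} Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. \emph{NeurIPS}, 2022.

\bibitem[CL21]{CL} N.~S. Chatterji and P.~M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{Journal of Machine Learning Research}, 2021.

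\bibitem[FCB22]{FCB} S.~Frei, N.~S. Chatterji and P.~L. Bartlett. Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. \emph{COLT}, 2022. arXiv:2202.05928.

\bibitem[FVBS23]{FVBS} S.~Frei, G.~Vardi, P.~L. Bartlett and N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. \emph{COLT}, 2023. arXiv:2303.01462.

\bibitem[GV19]{GV} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Mathematical Statistics and Learning}, 2019.

\bibitem[Has26]{Has} I.~Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. \emph{ICLR}, 2026. arXiv:2505.16204.

\bibitem[HVZ25]{HVZ} I.~Hashimoto, S.~Volgushev and P.~Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.

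\bibitem[KGM+24]{KGMMN} K.~Karhadkar, E.~George, M.~Murray, G.~Mont\'ufar and D.~Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. \emph{NeurIPS}, 2024. arXiv:2403.06903.

\bibitem[KCCG23]{KCCG} Y.~Kou, Z.~Chen, Y.~Chen and Q.~Gu. Benign overfitting in two-layer ReLU convolutional neural networks. \emph{ICML}, 2023. arXiv:2303.04145.

\bibitem[MZC23]{MZC} X.~Meng, D.~Zou and Y.~Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975, 2023.

\bibitem[Nda22]{Nda} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 2022.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[XG23]{XG} X.~Xu and Y.~Gu. Benign overfitting of non-smooth neural networks beyond lazy training. \emph{AISTATS}, 2023.

\bibitem[ZBH+17]{ZBH} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.

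\end{thebibliography}

\end{document}
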